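\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZL}{\mathcal{Z}}
\newcommand{\lb}{\lambda}
\newcommand{\Lb}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\limpl}{\Longrightarrow}

\begin{document}

\title[RIGIDITY OF ZHU-LI ORDERS]
{RIGIDITY OF ZHU-LI ORDERS \\ OVER FINITE-DIMENSIONAL CONES}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Zhu-Li variational principle in Fang uniform spaces is logically
equivalent to Ekeland's, whatever the ordering cone. We show that the
partial orders to which it applies depend rigidly on that cone.
Let $K$ and $C$ be closed pointed convex cones in finite-dimensional
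spaces, with $K$ solid. Every Zhu-Li order over $K$ is a Zhu-Li order
over $C$ if and only if $K$ is the preimage of $C$ under a linear map.
Hence these orders determine a solid finite-dimensional cone up to
linear isomorphism. Turinici's direct reduction of Hamel's principle to
a scalar metric one already fails for two lower semicontinuous criteria
on a countable compact metric space. It does extend to continuous
objectives on sequentially complete spaces, if their values lie in a
separable normed space; separability cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Given a metric space $(X,d)$ and a function $\vphi:X\to\R$, the
associated \emph{Br{\o}ndsted order} \cite{brondsted} is defined by
\begin{itemize}
\item[(a01)] $x\preceq y$ iff $d(x,y)\le\vphi(x)-\vphi(y)$.
\end{itemize}
Ekeland's variational principle \cite{ekeland} (EVP) is a statement
about this order.

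\begin{theorem}\label{t1}
If $d$ is complete, and $\vphi$ is lower semicontinuous and bounded
below, then every point of $X$ lies below a $(\preceq)$-maximal one.
\end{theorem}

Hamel's principle \cite{hamel} (HVP) replaces $d$ by a directed family
of distances, called a Fang metric. The principle of Zhu and Li
\cite{zhu-li} (ZLVP) also replaces $\vphi$ by a map into a vector space
ordered by a cone $K$. Turinici \cite{turinici-fang} obtained two
reductions of these statements. The first is logical: both follow from
the Brezis-Browder principle \cite{brezis-browder}, hence from Dependent
Choices, hence from EVP. The second is direct
\cite[Proposition 8]{turinici-fang}: the order in HVP is \emph{itself}
of the form (a01), for a generalized metric which retains the necessary
completeness. This second reduction is given for scalar objectives only.

Later general principles, such as those of Qiu \cite{qiu} and of Hamel
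and Z\u{a}linescu \cite{hamel-zalinescu}, handle vector objectives by
means of a real function which is monotone along the order. Such a
function produces maximal elements, but need not determine the order.
Variants of EVP have also been compared by their logical strength; see
\cite{fsy,turinici-gauge}. We know of no earlier comparison of the
classes of orders arising from different cones.

Our purpose is to find the limits of the direct reduction. Write $\ZL(K)$
for the class of ordered sets covered by ZLVP over $K$; it is defined in
Section 2. We ask when $\ZL(K)\subseteq\ZL(C)$. The distances, the
objective and the direction of perturbation may all be changed
arbitrarily, as long as the order is kept. The main result (Section 4)
says that, for closed pointed cones in finite dimensions with $K$ solid,
\[
\ZL(K)\subseteq\ZL(C)\quad\Longleftrightarrow\quad
K=L^{-1}(C)\ \text{for some linear map } L .
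\]
One order attached to $K$, given by a complete metric and a bounded
lower semicontinuous objective, excludes all the other
finite-dimensional cones $C$ at once. The proof rests on a linearization
statement for conical gauge functions (Section 3). Section 5 draws the
consequences, and shows that a countable compact space suffices to
bound the dimension of the cone from below. Section 6 treats continuous
objectives: the direct reduction holds for separable normed target
spaces, and fails in general.

These lower bounds concern the representation of orders, and are
consistent with the logical equivalences of \cite{turinici-fang}. We
work in ZFC.

\section{Zhu-Li orders}

\textbf{(A)}
A \emph{cone} will be a closed convex cone $K\ne\{0\}$ with
$K\cap(-K)=\{0\}$, in a real Hausdorff locally convex space $Y$. It is
\emph{solid} if it has an interior point. We write $y\le y'$ for
$y'-y\in K$; the cone will be clear from the space involved. Let $K^*$ be
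the set of continuous linear functionals which are nonnegative on $K$.
By separation, $y\in K$ iff $\ell(y)\ge0$ for all $\ell\in K^*$.

Let $\Lb$ be a directed set. A \emph{Fang metric} on $X$ is a family
$D=(d_\lb;\lb\in\Lb)$ of symmetric maps $X\times X\to[0,\infty)$ such that
\begin{itemize}
\item[(b01)] $x=y$ iff $d_\lb(x,y)=0$ for all $\lb$;
\item[(b02)] $d_\lb\le d_\mu$ whenever $\lb\le\mu$;
\item[(b03)] for each $\lb$ there is $\mu\ge\lb$ with
$d_\lb(x,z)\le d_\mu(x,y)+d_\mu(y,z)$ for all $x,y,z$.
\end{itemize}
A sequence $(x_n)$ \emph{$D$-converges} to $x$ if $d_\lb(x_n,x)\to0$ for
each $\lb$. The $D$-Cauchy sequences are defined similarly, and $D$ is
\emph{sequentially complete} if they all $D$-converge.

The map $\De=\sup_\lb d_\lb$ satisfies the axioms of a metric, except
that it may take the value $\infty$. We recall from
\cite[Lemma 6]{turinici-fang} that
\begin{equation}\label{201}
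\text{if $(x_n)$ is $\De$-Cauchy and $D$-converges to $x$, then }
\De(x_n,x)\to0 .
\end{equation}
Indeed, (b03) gives $d_\lb(x_n,x)\le\limsup_j\De(x_n,x_j)$ for every $\lb$.

\smallskip
\textbf{(B)}
A \emph{$K$-system} on $X$ is a triple $(D,k,F)$, where $D$ is a Fang
metric, $k:\Lb\to K\setminus\{0\}$ is increasing, and $F:X\to Y$ is any
map. It \emph{induces} the partial order
\begin{itemize}
\item[(b04)] $x\preceq y$ iff $d_\lb(x,y)k(\lb)\le F(x)-F(y)$ for all
$\lb\in\Lb$.
\end{itemize}
Call the system \emph{regular} when
\begin{itemize}
\item[(b05)] every $(\preceq)$-ascending sequence $D$-converges to one of
its upper bounds.
\end{itemize}
For a single metric, this is condition (A$'$0) of \cite{hamel-zalinescu}.
A \emph{Zhu-Li order over $K$} is an order induced by a regular
$K$-system, and $\ZL(K)$ is the class of all sets so ordered.

The hypotheses of ZLVP, in the form \cite[Theorem 3]{turinici-fang},
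imply regularity; this is step III of the proof given there. In
particular, $\ZL(\R_+)$ contains the orders of EVP, of HVP, and of
\cite[Theorems 4--6]{turinici-fang}. Conversely, regularity suffices for
the conclusion of ZLVP. To see this, fix $\nu\in\Lb$ and $\ell\in K^*$
with $\ell(k(\nu))>0$, and apply the Brezis-Browder principle to the
bounded strictly decreasing function $\arctan\circ\,\ell\circ F$.

Our lower bounds hold against all regular systems, while the examples
which give them satisfy much stronger conditions. Call a system
\emph{standard} when
\begin{itemize}
\item[(b06)] $D$ is a single complete metric $d$, $k$ is a single vector,
$F(X)$ lies in an order interval, and $\ell\circ F$ is lower
semicontinuous for every $\ell\in K^*$.
\end{itemize}
Such a system is regular. For an ascending sequence we have
$d(x_n,x_j)\ell(k)\le\ell F(x_n)-\ell F(x_j)$ whenever $n\le j$ and
$\ell\in K^*$. One $\ell$ with $\ell(k)>0$ shows that the sequence is
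Cauchy. Letting $j\to\infty$ for every $\ell$ shows that its limit is an
upper bound.

In finite dimensions, our notion of cone covers all those admitted in
\cite{turinici-fang}. A cone $K$ admitted there is not a subspace, and
is \emph{semi-Archimedean}: the set $\{s\ge0: y-sk\in K\}$ is closed for
$y\in K$ and $k\in K\setminus(-K)$. Taking $k$ in the relative interior
of $K$ and $y=v+k$, with $v$ in the closure of $K$, gives $v\in K$. So
$K$ is closed. Factoring out $K\cap(-K)$ then makes it pointed, without
changing (b04).

\smallskip
\textbf{(C)}
Let $C$ be a cone in a finite-dimensional normed space $W$. Since $C$ has
a compact base, there is $\ell_0\in C^*$ with $\|y\|\le\ell_0(y)$ on $C$.
It follows that
\begin{equation}\label{202}
\text{an increasing net in $W$ which is bounded above converges to its
supremum.}
\end{equation}
For $c\in C\setminus\{0\}$, we agree that the inequality
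$\infty\cdot c\le y$ is false for every $y\in W$.

\begin{lemma}\label{le1}
Let $(D,k,F)$ be a regular $C$-system on $X$ whose order is not the
equality. Put $\hat x=(x,-F(x))\in X\times W$. There is
$c\in C\setminus\{0\}$ such that the relation
\begin{itemize}
\item[(b07)] $(x,u)\sqsubseteq(y,v)$ iff $\De(x,y)\,c\le v-u$
\end{itemize}
has the following properties, convergence in $X\times W$ being taken with
respect to $\De$ and the norm.

\textbf{i)} It is transitive, and is preserved by limits of sequences.

\textbf{ii)} $x\preceq y$ iff $\hat x\sqsubseteq\hat y$.

\textbf{iii)} If $(x_n)$ is ascending, then $(\hat x_n)$ converges to a
pair $(p,g)$ in which $p$ is an upper bound of $(x_n)$.
\end{lemma}

\begin{proof}
Take distinct points $x^*\preceq y^*$, and $\nu$ with $d_\nu(x^*,y^*)>0$.
For $\lb\ge\nu$,
\begin{equation}\label{203}
k(\lb)\le\bigl(F(x^*)-F(y^*)\bigr)/d_\nu(x^*,y^*).
\end{equation}
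By \eqref{202}, $k(\lb)$ converges to its supremum $c$, and
$c\in C\setminus\{0\}$. Assertion i) follows from the triangle inequality
for $\De$ and the closedness of $C$.

If $x\preceq y$, then $d_\lb(x,y)\ell_0(k(\nu))\le\ell_0(F(x)-F(y))$ for
$\lb\ge\nu$. So $\De(x,y)$ is finite, and passing to the limit in (b04)
gives $\hat x\sqsubseteq\hat y$. Conversely, if $\hat x\sqsubseteq\hat y$,
then $d_\lb(x,y)k(\lb)\le\De(x,y)c\le F(x)-F(y)$ for all $\lb$.

Finally, an ascending sequence $(x_n)$ $D$-converges to an upper bound
$p$. The sequence $(-F(x_n))$ is increasing and bounded above by $-F(p)$,
so it has a limit $g$. By ii), $(x_n)$ is $\De$-Cauchy, and \eqref{201}
gives $\De(x_n,p)\to0$.
\end{proof}

The relation (b07) is, up to sign, the product order of G\"opfert, Tammer
and Z\u{a}linescu \cite{gtz}. Note that $g$ may differ from $-F(p)$ in
iii). We shall recover the cone from the different values of $g$ which
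occur over one point $p$.

\section{Gauge functions and linearization}

In this section and the next, $K$ is a solid cone in a finite-dimensional
space $Y$, and $C$ is a cone in a finite-dimensional space $W$. Fix an
interior point $e$ of $K$, and put
\begin{itemize}
\item[(c01)] $\ga(y)=\max\{r\in\R: re\le y\}$,\quad
$\|y\|=\min\{r\ge0: -re\le y\le re\}$.
\end{itemize}
Then $\|\cdot\|$ is a norm on $Y$. The function $\ga$ extends the gauge
function of \cite[Section 3]{turinici-fang} from $K$ to $Y$; see also
\cite{gtz}. It is increasing, positively homogeneous and nonexpansive, and
\[
\ga(y+re)=\ga(y)+r,\qquad K=\{\ga\ge0\},\qquad
\operatorname{int}K=\{\ga>0\}.
\]
Write $s\ll t$ for $\ga(t-s)>0$. A map $f$ from a subset of $Y$ to $W$ is
\emph{weakly increasing} if $s\ll t$ implies $f(s)\le f(t)$.

We use the theorem of Chabrillac and Crouzeix \cite{chabrillac-crouzeix}
(see also \cite{bbl}): \emph{a function $\R^m\to\R$ which is nondecreasing
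in each variable is differentiable almost everywhere.}

\begin{lemma}\label{le2}
Let $V\subseteq Y$ be nonempty and open, let $T$ be a dense subset of $V$,
and let $f_0:T\to W$ be weakly increasing. There is an increasing map
$f:V\to W$, differentiable almost everywhere, such that
\begin{equation}\label{301}
f_0(t')\le f(t)\le f_0(t'')\quad\text{whenever }
t\in V,\ t',t''\in T,\ t'\ll t\ll t''.
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in V$. By density, the set $\{f_0(t'): t'\in T,\ t'\ll t\}$ is
nonempty and upward directed. There are also points $t''\in T$ with
$t\ll t''$, and each of them gives an upper bound $f_0(t'')$ of this set.
By \eqref{202}, the set has a supremum $f(t)$. The map $f$ is increasing
and satisfies \eqref{301}.

Choose a basis of $Y$ inside $K$. For $\ell\in C^*$, the function
$\ell\circ f$ is nondecreasing in each of the corresponding coordinates.
Its restriction to a closed box in $V$ extends to such a function on $Y$,
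by truncation of the coordinates. So $\ell\circ f$ is differentiable
almost everywhere in $V$. Since $C^*$ spans the dual of $W$, the same is
true of $f$.
\end{proof}

Let $I$ be the set of rational numbers in $[0,1)$.

\begin{proposition}\label{p1}
Let $S,T$ be dense subsets of a nonempty open set $V\subseteq Y$, and let
$a_0:S\to W$ and $b_0:T\to W$ be weakly increasing. Suppose that
$c\in C\setminus\{0\}$ and $\de_\tau\in[0,\infty]$ $(\tau\in I)$ satisfy
\begin{itemize}
\item[(c02)] $\ga(t-s)>\tau\ \limpl\ \de_\tau c\le b_0(t)-a_0(s)\ \limpl\
\ga(t-s)\ge\tau$,
\end{itemize}
for all $s\in S$, $t\in T$, $\tau\in I$. Then $K=L^{-1}(C)$ for some
linear map $L:Y\to W$.
\end{proposition}

\begin{proof}
\textbf{I)}
Let $a,b:V\to W$ be obtained from $a_0,b_0$ by Lemma \ref{le2}, and put
$P(s,t)=b(t)-a(s)$. We claim that, for all $s,t\in V$ and $\tau\in I$,
\begin{equation}\label{302}
\ga(t-s)>\tau\ \limpl\ \de_\tau c\le P(s,t)\ \limpl\ \ga(t-s)\ge\tau .
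\end{equation}
For the first implication, choose $s'\in S$ and $t'\in T$ with $s\ll s'$,
$t'\ll t$ and $\ga(t'-s')>\tau$. Then
$P(s,t)\ge b_0(t')-a_0(s')\ge\de_\tau c$. For the second, take $s'\in S$
and $t'\in T$ with $s'\ll s$ and $t\ll t'$. Then
$b_0(t')-a_0(s')\ge P(s,t)\ge\de_\tau c$, so $\ga(t'-s')\ge\tau$. Now let
$s'\to s$ and $t'\to t$.

After a translation, $V$ contains a ball $\{\|y\|<r^*\}$ with
$0<r^*<1/2$. Apply \eqref{302} to $s=-re$ and $t=re$, where $0<r<r^*$.
The choice $2r>\tau$ shows that $\de_\tau$ is finite for $\tau<2r^*$. For
$\sigma<\tau<2r^*$ in $I$, the choice $\sigma<2r<\tau$ shows that
\begin{equation}\label{303}
\de_\sigma<\de_\tau .
\end{equation}
Replacing $a$ by $a+\de_0c$ and $\de_\tau$ by $\de_\tau-\de_0$, we may
assume $\de_0=0$. Only indices $\tau<2r^*$ will be used below.

\smallskip
\textbf{II)}
For $u\in C$, let $W_u$ be the subspace of those $y\in W$ which satisfy
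$-ru\le y\le ru$ for some $r\ge0$. The least such $r$ defines a norm
$\|y\|_u$ on $W_u$.

The vectors $u(r)=P(-re,re)$, $0<r<r^*$, belong to $C$ by \eqref{302},
and they increase with $r$. Hence the subspaces $W_{u(r)}$ increase with
$r$. As $W$ is finite-dimensional, there are $0<r_1<r_2<r^*$ with
$W_{u(r_1)}=W_{u(r_2)}$. Put
\[
u=u(r_1),\qquad r_0=\tfrac12(r_1+r_2),\qquad \eps=\tfrac12(r_2-r_1),
\]
and let $O=\{t:\|t-r_0e\|<\eps\}=\{t: r_1e\ll t\ll r_2e\}$. For $t\in O$,
monotonicity gives
\[
0\le b(t)-b(r_1e)\le u(r_2)-u(r_1)\le u(r_2).
\]
Thus all increments of $b$ on $O$ belong to $W_u$. Monotonicity also gives
\begin{equation}\label{304}
P(s,t)\ge u\qquad(s\in-O,\ t\in O).
\end{equation}

\smallskip
\textbf{III)}
Fix a point $t$ with $\|t-r_0e\|<\eps/3$ at which $b$ is differentiable,
and let $L$ be the derivative. Then $L(Y)\subseteq W_u$. Since $b$ is
increasing, $L(K)\subseteq C$.

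Suppose that $Lv\in C$ for some $v\notin K$. We may normalize $v$ so that
$\ga(v)=-3$. For small $h>0$ we have $t+hv\in O$. As all norms on $W_u$
are equivalent,
\[
\omega(h):=\|b(t+hv)-b(t)-hLv\|_u=o(h)\qquad(h\to0).
\]
Since $Lv\in C$, we get $b(t+hv)-b(t)\ge-\omega(h)u$. By \eqref{304},
\begin{equation}\label{305}
P(s,t+hv)\ge(1-\omega(h))P(s,t)\qquad\text{for all } s\in-O .
\end{equation}

Fix rationals $\sigma<\sigma'$ at distance less than $\eps/3$ from $2r_0$;
they lie in $(0,2r^*)$. Let $h=(\sigma'-\sigma)/n$, with $n$ so large that
$h<\eps/3$, $t+hv\in O$ and $\omega(h)<1$. Given
$\tau\in\{\sigma+h,\dots,\sigma+nh\}$, put $s=t-(\tau+h)e$. Then
\[
\|s+r_0e\|\le\|t-r_0e\|+|2r_0-\tau|+h<\eps,
\]
so $s\in-O$. Moreover,
\[
\ga(t-s)=\tau+h>\tau,\qquad \ga(t+hv-s)=\tau-2h<\tau-h .
\]
By \eqref{302} and \eqref{305}, the first relation gives
$P(s,t+hv)\ge(1-\omega(h))\de_\tau c$. By \eqref{302}, the second shows
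that $P(s,t+hv)\ge\de_{\tau-h}c$ is false. Therefore
\[
\de_{\tau-h}>(1-\omega(h))\,\de_\tau .
\]
Combining these $n$ inequalities, we obtain
\[
\de_\sigma\ge(1-\omega(h))^n\de_{\sigma'}\ge(1-n\omega(h))\,\de_{\sigma'} .
\]
But $n\omega(h)=(\sigma'-\sigma)\omega(h)/h\to0$ as $n\to\infty$. Hence
$\de_\sigma\ge\de_{\sigma'}$, contrary to \eqref{303}. This proves
$L^{-1}(C)=K$.
\end{proof}

The closest classical results are the theorems of Alexandrov
\cite{alexandrov} and Zeeman \cite{zeeman}, and their extensions to other
cones (see \cite{lemmens}). They show that order \emph{isomorphisms} are
affine, under conditions on the extreme rays. Proposition \ref{p1} assumes
neither surjectivity nor any such condition, and it does not claim that
the given maps are affine. Linearizing an embedding by differentiation is
a familiar device of Lipschitz geometry \cite[Ch.~7]{benyamini}. An
increasing injection, however, may have zero derivative almost everywhere.
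The second map $a_0$ and the numbers $\de_\tau$ serve to exclude this.

\section{Main result}

Let $(X,\preceq)$ be an ordered set. A \emph{thin extension} of it is an
ordered set $X'\supseteq X$ which induces the given order on $X$, and in
which $\{y\in X': x\preceq y\}$ is countable for every $x\in X$.

\begin{theorem}\label{t2}
Let $K$ be a solid cone in a finite-dimensional space $Y$. There is an
ordered set $X_K$ of cardinality $(2^{\aleph_0})^+$, induced by a standard
$K$-system, such that for every cone $C$ in a finite-dimensional space $W$
the following are equivalent:

\textbf{i)} $K=L^{-1}(C)$ for some linear map $L:Y\to W$;

\textbf{ii)} $\ZL(K)\subseteq\ZL(C)$;

\textbf{iii)} $X_K$ belongs to $\ZL(C)$;

\textbf{iv)} some thin extension of $X_K$ belongs to $\ZL(C)$.
\end{theorem}

We first describe a family of standard systems, and then study their
representations over $C$.

\smallskip
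\textbf{(A)}
Let $U=\{t\in Y:\|t\|<1\}$, and fix a dense sequence $(q_n;n\ge1)$ in $U$.
Every tail of this sequence is again dense. Put
\[
q_0=2e,\qquad w_0=0,\qquad w_n=1/n\quad(n\ge1).
\]
Let $(Z,\rho)$ be a nonempty metric space whose nonzero distances are at
least $1$, and let $\chi:Z\to\R$ be bounded. On
$X=Z\times\{0,1,2,\dots\}$ define
\begin{itemize}
\item[(d01)] $d((z,n),(z',j))=w_n+\rho(z,z')+w_j$ for distinct points,
and $d(x,x)=0$;
\item[(d02)] $F(z,n)=-q_n-\chi(z)e$.
\end{itemize}
The fibre $X_z=\{(z,n):n\ge0\}$ is a sequence of isolated points together
with its limit $(z,0)$. Distinct fibres are at distance at least $1$, so
$d$ is a complete metric. The range of $F$ lies in an order interval.
Since $F(z,0)\le F(z,n)$ for all $n$, each $\ell\circ F$ with
$\ell\in K^*$ is lower semicontinuous. Thus $(d,e,F)$ is a standard
$K$-system.

Put $\theta(z,z')=\rho(z,z')+\chi(z)-\chi(z')$; in particular
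$\theta(z,z)=0$. For distinct points of $X$, the induced order is
\begin{equation}\label{401}
(z,n)\preceq(z',j)\quad\text{iff}\quad
\ga(q_j-q_n)\ge\theta(z,z')+w_n+w_j .
\end{equation}
This order is not the equality, because $(z,n)\preceq(z,0)$ for all $n$.
Also, $\ga(q_j-q_n)<3$ for all $n,j$. Hence
\begin{equation}\label{402}
\text{if $\theta(z,z')\ge3$, then no point of $X_z$ lies below a point of
$X_{z'}$.}
\end{equation}

\smallskip
\textbf{(B)}
Suppose that a thin extension $X'$ of this ordered set belongs to
$\ZL(C)$. Fix a regular $C$-system which induces its order. Let $\De$,
$c$, $\hat x$ and $(\sqsubseteq)$ refer to that system, as in
Lemma \ref{le1}.

\begin{lemma}\label{le3}
There are maps $\xi_z=(\pi_z,g_z):U\to X'\times W$ $(z\in Z)$ with the
following properties.

\textbf{i)} For all $z,z'\in Z$ and $s,t\in U$,
\begin{equation}\label{403}
\ga(t-s)>\theta(z,z')\ \limpl\ \xi_z(s)\sqsubseteq\xi_{z'}(t)\ \limpl\
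\ga(t-s)\ge\theta(z,z').
\end{equation}
In particular, each $g_z$ is weakly increasing.

\textbf{ii)} Given $z$, every nonempty open subset of $U$ contains a
nonempty open set $V$ such that $\pi_z$ is constant on a countable dense
subset of $V$.
\end{lemma}

\begin{proof}
Given $t\in U$, take $\eps>0$ with $t-\eps e\in U$, and put
$\eps_i=2^{-i}\eps$. Choose strictly increasing indices $n_i=n_i(t)\ge1$
with
\[
\|q_{n_i}-(t-\eps_ie)\|+w_{n_i}<\eps_i/3\qquad(i\ge0).
\]
Then $q_{n_i}\to t$, $w_{n_i}\to0$, and
\[
\ga(q_{n_{i+1}}-q_{n_i})-w_{n_i}-w_{n_{i+1}}
>\eps_i/2-\eps_i/3-\eps_i/6=0 .
\]
By \eqref{401}, the sequence $x_i(z,t)=(z,n_i(t))$ is ascending. Let
$\xi_z(t)$ be the limit of $\hat x_i(z,t)$ given by Lemma \ref{le1}.

\textbf{i)} If $\ga(t-s)>\theta(z,z')$, then \eqref{401} gives
$x_i(z,s)\preceq x_i(z',t)$ for all large $i$. Passing to the limit yields
the first implication.

Now assume $\xi_z(s)\sqsubseteq\xi_{z'}(t)$, and take $t'\in U$ with
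$t\ll t'$. For all sufficiently large $i$ and $j$, \eqref{401} gives
$x_j(z',t)\preceq x_i(z',t')$. Also, $x_i(z,s)\preceq x_j(z,s)$ for
$j\ge i$. Letting $j\to\infty$ in both relations, we get, for large $i$,
\[
\hat x_i(z,s)\sqsubseteq\xi_z(s)\sqsubseteq\xi_{z'}(t)
\sqsubseteq\hat x_i(z',t').
\]
Hence $x_i(z,s)\preceq x_i(z',t')$, and so
$\ga(q_{n_i(t')}-q_{n_i(s)})\ge\theta(z,z')$. (If the two points coincide,
both sides are zero.) Let $i\to\infty$, and then $t'\to t$. This gives the
second implication. The monotonicity of $g_z$ is the case $z=z'$ of the
first one.

\textbf{ii)} Each $\pi_z(t)$ lies above a point of the countable set
$X_z$. As the extension is thin, $\pi_z$ has countable range. By Baire's
theorem, one of its level sets is dense in a nonempty open subset $V$ of
the given open set. Take a countable dense subset of the part of this
level set which lies in $V$.
\end{proof}

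\begin{proof}[Proof of Theorem \ref{t2}]
\textbf{I)}
Let $B$ be a set of cardinality $(2^{\aleph_0})^+$, and let $A$ be the set
of all injections $\alpha:I\to B$; it has the same cardinality. Let $Z$ be
the disjoint union of $A$ and $B$. Define
\begin{itemize}
\item[(d03)] $\rho(\alpha,\alpha(\tau))=\rho(\alpha(\tau),\alpha)=3+\tau$
for $\alpha\in A$ and $\tau\in I$, and $\rho(z,z')=6$ for all other pairs
of distinct points;
\item[(d04)] $\chi=0$ on $A$, and $\chi=3$ on $B$.
\end{itemize}
All nonzero distances lie in $[3,6]$, so $\rho$ is a metric. Let $X_K$ be
the ordered set constructed from these data in (A). We have
\begin{equation}\label{404}
\theta(\alpha,\alpha(\tau))=\tau\qquad(\alpha\in A,\ \tau\in I),
\end{equation}
and $\theta(z,z')\ge3$ for every other ordered pair of distinct points.
By \eqref{402}, the points above a given point of $X_K$ lie in countably
many fibres. Thus $X_K$ is a thin extension of itself, and iii) implies
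iv). Since $X_K\in\ZL(K)$, ii) implies iii).

\smallskip
\textbf{II)}
Assume i). The kernel of $L$ is contained in $K\cap(-K)$, so $L$ is
injective. If $(D,k,F)$ is a regular $K$-system, then
$(D,L\circ k,L\circ F)$ is a $C$-system with the same order and the same
Fang metric. It is therefore regular, and ii) follows.

\smallskip
\textbf{III)}
Assume iv), and apply Lemma \ref{le3}. For each $\beta\in B$, choose a
nonempty open set $V_\beta\subseteq U$, and a countable dense subset
$T_\beta$ of it on which $\pi_\beta$ has a constant value $p_\beta$.

There are only $2^{\aleph_0}$ open subsets of $Y$, and only
$2^{\aleph_0}$ countable subsets of $Y\times W$. Since
$|B|>2^{\aleph_0}$, the triples $(V_\beta,T_\beta,g_\beta|_{T_\beta})$
have a common value $(V_0,T_0,b_0)$ for infinitely many $\beta$. Choose
$\alpha\in A$ whose range consists of such indices.

Apply Lemma \ref{le3} ii) to $z=\alpha$, inside $V_0$. We obtain a
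nonempty open set $V\subseteq V_0$, and a dense subset $S$ of $V$ on which
$\pi_\alpha$ has a constant value $p_\alpha$. Put
\[
T=T_0\cap V,\qquad a_0=g_\alpha|_S,\qquad
\de_\tau=\De(p_\alpha,p_{\alpha(\tau)})\quad(\tau\in I).
\]
The maps $a_0$ and $b_0|_T$ are weakly increasing. For $s\in S$ and
$t\in T$, the relation $\xi_\alpha(s)\sqsubseteq\xi_{\alpha(\tau)}(t)$
means exactly that $\de_\tau c\le b_0(t)-a_0(s)$. Hence \eqref{403} and
\eqref{404} give (c02), and Proposition \ref{p1} yields i).
\end{proof}

Step II takes standard systems to standard systems. So criterion i) is
unchanged if only standard systems are admitted on both sides. We do not
know whether Theorem \ref{t2} holds with a countable set in place of
$X_K$. The dimension bound contained in it does, as shown below.

\section{Particular cases}

\textbf{(A)}
The main result turns questions about the classes $\ZL(K)$ into questions
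of convex geometry.

\begin{corollary}\label{c1}
Let $K\subseteq Y$ and $C\subseteq W$ be solid cones in finite-dimensional
spaces.

\textbf{i)} $\ZL(K)=\ZL(C)$ iff some linear isomorphism $Y\to W$ maps $K$
onto $C$. If $\dim Y=\dim W$, one inclusion already implies this.

\textbf{ii)} $\ZL(K)\subseteq\ZL(\R^n_+)$ iff $K$ is polyhedral with at
most $n$ facets. In particular,
\[
\ZL(\R_+)\subsetneq\ZL(\R^2_+)\subsetneq\ZL(\R^3_+)\subsetneq\cdots .
\]

\textbf{iii)} There are $2^{\aleph_0}$ solid cones in $\R^3$ whose classes
are pairwise incomparable.
\end{corollary}

\begin{proof}
A linear map with $L^{-1}(C)=K$ is injective. So equality of the classes
forces $\dim Y=\dim W$. When the dimensions agree, $L$ is bijective and
$L(K)=C$. This proves i), the converse being immediate from
Theorem \ref{t2}. Assertion ii) holds because the linear preimages of
$\R^n_+$ are the sets defined by $n$ homogeneous linear inequalities.

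For iii), consider the cones over convex pentagons with four fixed
vertices, the fifth ranging over a small open set. A linear isomorphism
between two of these cones induces a projective map between the pentagons,
and this map is determined by the images of four vertices. Each isomorphism
class therefore meets the family in a finite set. Now apply i).
\end{proof}

The order of an $\R^n_+$-system is an intersection of $n$ scalar
relations. So, for a polyhedral cone $K$, the number of scalar criteria
needed to represent all its Zhu-Li orders by regular systems is exactly
the number of its facets. For the circular cone in $\R^3$, no finite
number suffices.

\smallskip
\textbf{(B)}
To bound the dimension from below, a single fibre is enough. We use the
Borsuk-Ulam theorem \cite{borsuk}: \emph{a continuous map from a sphere of
an $m$-dimensional normed space into a vector space of dimension less than
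$m$ takes the same value at some pair of antipodal points.}

\begin{theorem}\label{t3}
Let $K$ be a cone, in any Hausdorff locally convex space, which contains
$m$ linearly independent vectors. There is a standard $K$-system on a
countable compact metric space $X$ with the following property. If $C$ is a
cone in a space $W$ with $\dim W<m$, then $(X,\preceq)$ is not order
isomorphic to a subset of any countable member of $\ZL(C)$. In particular,
$(X,\preceq)\notin\ZL(C)$.
\end{theorem}

\begin{proof}
Intersecting $K$ with the span of the given vectors, we may assume that
$K$ is solid in an $m$-dimensional space $Y$. Carry out the construction
of Section 4 (A) with $Z$ a singleton. Then $X$ is a convergent sequence
together with its limit.

A countable extension of $X$ is thin. If one belongs to $\ZL(C)$,
Lemma \ref{le3} provides a nonempty open set $V$, a dense subset $T$ of
$V$, and a map $g:T\to W$ such that
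\begin{equation}\label{501}
s\ll t\ \limpl\ g(s)\le g(t)\ \limpl\ s\le t\qquad(s,t\in T).
\end{equation}
Take a closed ball of radius $2r$ inside $V$. Let $\Sigma$ be the
concentric sphere of radius $r$, and put $\eps=r/4$. Cover $\Sigma$ by
finitely many open balls of radius $\eps$ with centres in $T$. A partition
of unity gives a continuous map $f:\Sigma\to W$ such that each $f(t)$ is a
convex combination of vectors $g(t')$, with $t'\in T$ and $\|t'-t\|<\eps$.

There are antipodal points $t_1,t_2\in\Sigma$ with $f(t_1)=f(t_2)$. Choose
$s_1,s_2\in T$ with
\[
t_1-2\eps e\ll s_1\ll t_1-\eps e,\qquad
t_2+\eps e\ll s_2\ll t_2+2\eps e .
\]
By \eqref{501}, $g(s_1)\le f(t_1)=f(t_2)\le g(s_2)$, and hence
$s_1\le s_2$. Thus $t_1-t_2\le4\eps e=re$. By symmetry,
$\|t_1-t_2\|\le r$. This contradicts $\|t_1-t_2\|=2r$.
\end{proof}

Taking $m=2$, we see that $\ZL(K)\subseteq\ZL(\R_+)$ is possible only when
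$K$ is a half-line. In this sense, the restriction to scalar objectives in
\cite[Proposition 8]{turinici-fang} is optimal.

For a concrete case, take $K=\R^2_+$ and $e=(1,1)$. We get two bounded
lower semicontinuous functions $\vphi_1,\vphi_2$ on a countable compact
metric space $(X,d)$ for which the order
\[
x\preceq y\quad\text{iff}\quad
d(x,y)\le\min\{\vphi_1(x)-\vphi_1(y),\ \vphi_2(x)-\vphi_2(y)\}
\]
is not the order of any instance of EVP or HVP.

\section{Continuous objectives}

The objectives in Sections 4 and 5 are discontinuous, and the extensions
allowed there are thin. We now show that both features are needed for
separable normed target spaces, and that neither is needed in general.

Let $(D,k,F)$ be a $K$-system, where
$K=\bigcap_{j\in J}\{\ell_j\ge0\}$ with $\ell_j\in K^*$. Put
\begin{itemize}
\item[(f01)] $\rho_j(x,y)=\sup_\lb\ell_j(k(\lb))\,d_\lb(x,y)$,\quad
$\vphi_j=\ell_j\circ F$.
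\end{itemize}
Each $\rho_j$ takes values in $[0,\infty]$ and is symmetric. It satisfies
the triangle inequality, by (b03) and the monotonicity of $k$. Moreover,
\begin{equation}\label{601}
x\preceq y\quad\text{iff}\quad
\rho_j(x,y)\le\vphi_j(x)-\vphi_j(y)\ \text{ for all } j\in J .
\end{equation}

\smallskip
\textbf{(A)}
The next statement extends Turinici's direct reduction to continuous
vector objectives. Its proof combines his metric $\De$ with the known idea
of writing a cone in the Bishop-Phelps form $\{y:\|y\|\le\ell(y)\}$;
compare Petschke \cite{petschke}.

\begin{proposition}\label{p2}
Let $K$ be a cone in a separable normed space, and let $(D,k,F)$ be a
$K$-system on $X$. Its order is the Br{\o}ndsted order of a metric $\rho$
and a $\rho$-nonexpansive function $\vphi$, which have the following
further properties. If $F(X)$ has a lower bound, then $\vphi$ is bounded
below. If $D$ is sequentially complete and $F$ is sequentially continuous,
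then $\rho$ is complete.
\end{proposition}

\begin{proof}
If the order is the equality, take $\vphi=0$ and the metric with values
$0$ and $1$. Assume otherwise. By the Lindel\"of property of the complement
of $K$, we may take $J=\{1,2,\dots\}$ and $\|\ell_j\|\le1$.

Put $c_j=\sup_\lb\ell_j(k(\lb))$. The estimate \eqref{203} did not use
finite dimension or regularity, and it shows that $M=\sup_jc_j$ is finite.
Some $c_j$ is positive, because $-k(\lb)\notin K$. Both factors in (f01)
increase with $\lb$, so $\rho_j=c_j\De$, where $0\cdot\infty=0$. Define
\[
\vphi=\sum_j2^{-j}\vphi_j,\qquad
\rho'(x,y)=\sum_j2^{-j}\max\{\rho_j(x,y),|\vphi_j(x)-\vphi_j(y)|\}.
\]
Then $\rho'$ is a metric, except that it may be infinite, and
$\rho'(x,y)\ge|\vphi(x)-\vphi(y)|$. The $j$-th maximum is at least
$\vphi_j(x)-\vphi_j(y)$, with equality exactly when the $j$-th inequality
in \eqref{601} holds. Hence $x\preceq y$ iff
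$\rho'(x,y)\le\vphi(x)-\vphi(y)$.

Put $\rho(x,y)=\min\{\rho'(x,y),\,1+|\vphi(x)-\vphi(y)|\}$. Both terms
satisfy the triangle inequality and dominate $|\vphi(x)-\vphi(y)|$; it
follows that $\rho$ is a metric and that $\vphi$ is nonexpansive. The
metric $\rho$ gives the same order, the same Cauchy sequences and the same
limits as $\rho'$. Since $\sum_j2^{-j}\ell_j\in K^*$, a lower bound of
$F(X)$ gives one of $\vphi$.

Finally, assume the hypotheses of the last assertion. A $\rho$-Cauchy
sequence $(x_n)$ is $\De$-Cauchy, so it $D$-converges to some $x$. By
\eqref{201} and the continuity of $F$,
\[
\rho(x_n,x)\le M\De(x_n,x)+\|F(x_n)-F(x)\|\to0 . \qedhere
\]
\end{proof}

The orders in Theorems \ref{t2} and \ref{t3} are therefore Br{\o}ndsted
orders of possibly incomplete metrics. Completing the metric and extending
$\vphi$ embeds each of them in an order to which EVP applies. So the word
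``thin'' cannot be deleted from Theorem \ref{t2}: the obstruction lies in
keeping the order and the completeness on the same set, or on a thin
extension of it.

\smallskip
\textbf{(B)}
Without separability, even arbitrary extensions and incomplete metrics do
not help.

\begin{theorem}\label{t4}
Let $J$ be an infinite set. There are a discrete, bounded, complete metric
space $(X,d)$ and a standard system $(d,\mathbf 1,F)$ over the positive
cone of $\ell^\infty(X)$, with the following property. If a cone $C$ has
the form $\bigcap_{j\in J}\{\ell_j\ge0\}$ with $\ell_j\in C^*$, then
$(X,\preceq)$ does not embed in the order of any $C$-system, regular or
not.
\end{theorem}

\begin{proof}
\textbf{I)}
For each $j\in J$ and $n\ge1$, take a chain
\[
z(j,n,0)\preceq z(j,n,1)\preceq\dots\preceq z(j,n,n),
\]
these chains being disjoint. For every function $f$ with
$f(j,n)\in\{0,\dots,n-1\}$, add two points $x_f,y_f$ and the relations
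\begin{itemize}
\item[(f02)] $x_f\preceq z(j,n,f(j,n)+1)$ and
$z(j,n,f(j,n))\preceq y_f$, for all $j,n$.
\end{itemize}
Add also a least element $\bot$ and a greatest element $\top$. Let $X$ be
the resulting set, and $(\preceq)$ the reflexive transitive closure of
these relations. An ascending path from $x_f$ to $y_f$ would have to enter
some chain at level $f(j,n)+1$ and leave it at level $f(j,n)$. Hence
\begin{equation}\label{602}
x_f\not\preceq y_f\qquad\text{for every } f .
\end{equation}

Put $d(z(j,n,i),z(j,n,i'))=|i-i'|/n$, and give all other pairs of distinct
points the distance $1$. This metric is discrete, bounded and complete.
Define
\[
\psi(\bot)=5,\quad \psi(x_f)=4,\quad \psi(z(j,n,i))=3-i/n,\quad
\psi(y_f)=1,\quad \psi(\top)=0 .
\]
The inequality $d(x,y)\le\psi(x)-\psi(y)$ holds for the generating
relations, hence whenever $x\preceq y$. In particular, $(\preceq)$ is an
order.

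For $x,v\in X$, let $F(x)(v)=\psi(x)+6$ if $x\preceq v$, and
$F(x)(v)=\psi(x)$ otherwise. If $x\preceq y$, then
$d(x,y)\mathbf 1\le F(x)-F(y)$. If $x\not\preceq y$, then $F(x)-F(y)$ is
negative at the coordinate $y$. So $(d,\mathbf 1,F)$ induces $(\preceq)$.
The map $F$ is order bounded, and it is continuous because $X$ is
discrete. The system is therefore standard.

\smallskip
\textbf{II)}
The restriction of a $C$-system to a subset is again a $C$-system. It thus
suffices to show that no $C$-system on $X$ induces $(\preceq)$. Suppose
that one does, and define $\rho_j,\vphi_j$ from it by (f01).

Each $\vphi_j$ is decreasing, by \eqref{601}. Put
$M_j=\vphi_j(\bot)-\vphi_j(\top)$. Along one of the $n$ steps of the chain
indexed by $(j,n)$, the function $\vphi_j$ drops by at most $M_j/n$. Let
$f(j,n)$ be the lower level of the first such step, and let $z\preceq z'$
be its endpoints. By (f02), $x_f\preceq z'$ and $z\preceq y_f$. Hence
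\begin{align*}
\rho_j(x_f,y_f)&\le\rho_j(x_f,z')+\rho_j(z,z')+\rho_j(z,y_f)\\
&\le\vphi_j(x_f)-\vphi_j(y_f)+2\bigl(\vphi_j(z)-\vphi_j(z')\bigr)\\
&\le\vphi_j(x_f)-\vphi_j(y_f)+2M_j/n .
\end{align*}
Let $n\to\infty$ for each $j$. Then \eqref{601} gives $x_f\preceq y_f$,
contrary to \eqref{602}.
\end{proof}

The estimate along a zigzag in step II is of the kind underlying the null
distance of Sormani and Vega \cite{sormani-vega}. With $C=\R_+$,
Theorem \ref{t4} shows that separability cannot be removed from
Proposition \ref{p2}. Moreover, every cone $C$ has the stated form for
some $J$. Hence no single cone, of any dimension, represents all Zhu-Li
orders, even up to order embedding.

\begin{thebibliography}{99}

\bibitem{alexandrov}
A. D. Alexandrov, \emph{A contribution to chronogeometry},
Canad. J. Math., 19 (1967), 1119--1128.

\bibitem{benyamini}
Y. Benyamini and J. Lindenstrauss,
\emph{Geometric Nonlinear Functional Analysis, Vol.~1},
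Amer. Math. Soc., Providence, 2000.

\bibitem{borsuk}
K. Borsuk, \emph{Drei S\"atze \"uber die $n$-dimensionale euklidische
Sph\"are}, Fund. Math., 20 (1933), 177--190.

\bibitem{bbl}
J. M. Borwein, J. V. Burke and A. S. Lewis,
\emph{Differentiability of cone-monotone functions on separable Banach
space}, Proc. Amer. Math. Soc., 132 (2004), 1067--1076.

\bibitem{brezis-browder}
H. Brezis and F. E. Browder,
\emph{A general principle on ordered sets in nonlinear functional
analysis}, Advances Math., 21 (1976), 355--364.

\bibitem{brondsted}
A. Br{\o}ndsted, \emph{Fixed points and partial orders},
Proc. Amer. Math. Soc., 60 (1976), 365--366.

\bibitem{chabrillac-crouzeix}
Y. Chabrillac and J.-P. Crouzeix,
\emph{Continuity and differentiability properties of monotone real
functions of several real variables},
Math. Programming Study, 30 (1987), 1--16.

\bibitem{ekeland}
I. Ekeland, \emph{Nonconvex minimization problems},
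Bull. Amer. Math. Soc. (N.S.), 1 (1979), 443--474.

\bibitem{fsy}
D. Fern\'andez-Duque, P. Shafer and K. Yokoyama,
\emph{Ekeland's variational principle in weak and strong systems of
arithmetic}, arXiv:1902.03915.

\bibitem{gtz}
A. G\"opfert, C. Tammer and C. Z\u{a}linescu,
\emph{On the vectorial Ekeland's variational principle and minimal points
in product spaces}, Nonlinear Anal., 39 (2000), 909--922.

\bibitem{hamel}
A. H. Hamel, \emph{Equivalents to Ekeland's variational principle in
uniform spaces}, Nonlinear Anal., 62 (2005), 913--924.

\bibitem{hamel-zalinescu}
A. H. Hamel and C. Z\u{a}linescu,
\emph{Minimal element theorems revisited}, arXiv:1805.12193.

\bibitem{lemmens}
B. Lemmens, H. van Imhoff and O. van Gaans,
\emph{On the linearity of order-isomorphisms}, arXiv:1904.06393.

\bibitem{petschke}
M. Petschke, \emph{On a theorem of Arrow, Barankin, and Blackwell},
SIAM J. Control Optim., 28 (1990), 395--401.

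\bibitem{qiu}
J.-H. Qiu, \emph{A pre-order principle and set-valued Ekeland variational
principle}, arXiv:1311.4951.

\bibitem{sormani-vega}
C. Sormani and C. Vega, \emph{Null distance on a spacetime},
Class. Quantum Grav., 33 (2016), 085001.

\bibitem{turinici-fang}
M. Turinici, \emph{Variational principles in Fang uniform spaces},
arXiv:1006.3703.

\bibitem{turinici-gauge}
M. Turinici, \emph{Gauge Brezis-Browder principles and Dependent Choice},
arXiv:1302.5415.

\bibitem{zeeman}
E. C. Zeeman, \emph{Causality implies the Lorentz group},
J. Math. Phys., 5 (1964), 490--493.

\bibitem{zhu-li}
J. Zhu and S. J. Li,
\emph{Generalization of ordering principles and applications},
J. Optim. Theory Appl., 132 (2007), 493--507.

\end{thebibliography}
\end{document}
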